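\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\erk}{\hfill\ensuremath{\Diamond}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\Ant}{Ant}

\title{Exact Markov Properties for Equilibrium Systems\\ with Arbitrary Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

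\begin{abstract}
Structural equilibrium models describe groups of variables that settle into equilibrium under possibly dependent errors. \citet{TSS} proved that such a model is Markovian to its graph if the graph is anterial and the induced distribution is a compositional graphoid. We remove both assumptions. For any pattern of confounding, we give a necessary and sufficient condition for the Markov property. It concerns one chain component at a time, and it holds whenever the equilibrium laws are Gibbs distributions. The proof rests on a local Markov property for chain mixed graphs that is equivalent to the global one for every distribution. We show that the separation criterion is complete for these models, and obtain a Markov property for any finite family of interventions jointly. For finite state spaces, we also determine the remaining equality constraints and prove a local converse.
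\end{abstract}

\section{Introduction}

A causal graph can be used for inference only if its separations translate into conditional independencies. For structural causal models on directed acyclic graphs (DAGs), this Markov property needs nothing beyond independence of the errors \citep{Pearl}. It survives when errors are dependent, provided that the dependence is recorded by bidirected edges \citep{R03,FM,SS,Zhao}. Variables that influence each other until they reach equilibrium are described instead by the undirected edges of a chain graph \citep{Fry,LR}.

\citet{TSS} combined equilibrium and confounding in their structural equilibrium models. Their main result, Theorem 1 of that paper, gives the Markov property under two assumptions. The first is that the graph is anterial, so that no variable is confounded with one of its own causes. This excludes the usual problem of a confounded treatment and outcome. For other graphs, they propose adding edges that depend on the observed distribution, at the expense of the mechanistic reading of the graph (their Section A.5). The second assumption is that the distribution is a compositional graphoid. For the joint law of observational and intervened variables, this fails already in a linear Gaussian chain (Example \ref{ex:shared}). They suggest that it might be relaxed by finding a local Markov property for anterial graphs.

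We show that neither assumption is needed. Theorem \ref{thm:main} characterises exactly when the Markov property holds, and no edges depending on the observed distribution have to be added. Theorem \ref{thm:local} supplies the local Markov property, for all chain mixed graphs. Theorem \ref{thm:complete} shows that no further conditional independence holds in general. Theorem \ref{thm:worlds} treats several interventions at once, another extension raised by \citet{TSS}. Finally, Theorem \ref{thm:nested} strengthens the conclusion for finite state spaces to a complete list of equality constraints.

Our local property extends the ordered local property of \citet{R03} for graphs without undirected edges, and the block-recursive property of chain graphs \citep{Fry,AMP}. For general chain mixed graphs, the available route to the global property has been the pairwise property of \citet{LS}, which requires a compositional graphoid; see \citet{MS} for recent work on separation in these graphs. Factorisations are known for segregated graphs \citep{Shp,SheShp}, but these forbid a node from meeting both an undirected and a bidirected edge, which is what a confounded equilibrium requires.

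The paper is arranged as follows. Section \ref{sec:bg} fixes the graphs and models, Section \ref{sec:markov} gives the Markov properties, Section \ref{sec:int} treats interventions, and Section \ref{sec:eq} treats equality constraints. The proofs are collected in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Probabilistic Graphs}

A graph $\G$ has a finite node set $V$, no loops, and three types of edges: \emph{lines} $i-j$, \emph{arrows} $i\to j$, and \emph{arcs} $i\leftrightarrow j$. Two nodes may be joined by edges of different types. The \emph{chain components} are the connected components formed by the lines, and $\tau(i)$ is the one containing $i$.

\begin{definition}[Chain mixed graph \citep{S16}]
A graph is a chain mixed graph if its chain components can be numbered $\tau_1,\ldots,\tau_n$ so that every arrow points from an earlier component to a later one.
\end{definition}

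We fix such a numbering. For $A\subseteq V$, let $\nb(A)$ and $\pa(A)$ be the sets of nodes outside $A$ with a line to $A$ and an arrow into $A$, respectively. Put
\[
\bd(A)=\nb(A)\cup\pa(A),\qquad \fa(A)=A\cup\pa(A).
\]
A \emph{block} is a union of chain components. The \emph{districts} of a block $S$ are the connected components formed by the lines and arcs within $S$. A block $W$ is \emph{anterior} if $\pa(W)=\emptyset$. The smallest anterior block containing $A$ is written $\Ant(A)$. It consists of the nodes from which $A$ is reached by a \emph{semi-directed path}, that is, a possibly trivial path of lines and forward arrows.

A chain component $\tau$ is \emph{anterial} if no arc joins it to $\Ant(\tau)$, and the graph is anterial if all its chain components are. The graph is \emph{chain-connected} if arcs only join different chain components, and $i\leftrightarrow j$ implies $i'\leftrightarrow j'$ for all $i'\in\tau(i)$ and $j'\in\tau(j)$.

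We use the separation criterion of \citet{LS}. A walk may repeat nodes and edges. Its \emph{sections} are its maximal subwalks consisting of lines, possibly single nodes. A section is a \emph{collider} if the walk has an arrowhead pointing at it on both sides. A walk is \emph{connecting given $C$} if all its collider sections meet $C$ and all its other sections avoid $C$. For disjoint $A,B,C$, we write $A\perp_\G B\cd C$ if no walk from $A$ to $B$ is connecting given $C$.

Let $X_V$ have law $P$, with each $X_i$ taking values in a standard Borel space $\X_i$. We write $A\ci B\cd C$ for the conditional independence of $X_A$ and $X_B$ given $X_C$. The law $P$ is \emph{Markovian} to $\G$ if $A\perp_\G B\cd C$ implies $A\ci B\cd C$, and \emph{faithful} if the two are equivalent. Every law satisfies
\[
A\ci B\cup D\cd C\quad\iff\quad A\ci B\cd C\ \text{ and }\ A\ci D\cd B\cup C.
\]
The two forward implications are \emph{decomposition} and \emph{weak union}, and the backward one is \emph{contraction}. A law is a \emph{compositional graphoid} if it also satisfies the following.
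\begin{itemize}
\item (Intersection) If $A\ci B\cd C\cup D$ and $A\ci D\cd C\cup B$, then $A\ci B\cup D\cd C$.
\item (Composition) If $A\ci B\cd C$ and $A\ci D\cd C$, then $A\ci B\cup D\cd C$.
\end{itemize}

\subsection{Structural Equilibrium Models}

\begin{definition}[Structural equilibrium model, after \citet{TSS}]\label{def:model}
Let $\G$ be a chain-connected chain mixed graph. A structural equilibrium model on $\G$ consists of measurable assignments
\[
X_\tau=f_\tau(X_{\pa(\tau)},\epsilon_\tau),
\]
one for each chain component, such that, with $\epsilon_S=(\epsilon_\tau)_{\tau\subseteq S}$,
\begin{equation}\label{eq:errors}
\epsilon_S\ci\epsilon_T\quad\text{for all disjoint blocks $S,T$ with no arc between them.}
\end{equation}
The \emph{kernel} $J^\tau(\cdot\cd x_{\pa(\tau)})$ is the law of $f_\tau(x_{\pa(\tau)},\epsilon_\tau)$.
\end{definition}

Condition \eqref{eq:errors} always holds if enough arcs are drawn, so no pattern of confounding is excluded. The kernel is the equilibrium law of $\tau$ when its parents are held fixed. It can reflect the lines and arrows in two ways. Call $K\subseteq\fa(\tau)$ \emph{complete for $\tau$} if any two nodes of $K$, at least one of which lies in $\tau$, are joined by a line or an arrow. In particular, $\pa(\tau)$ is complete for $\tau$.

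\begin{definition}[Pairwise and Gibbs kernels]
The kernel $J^\tau$ is \emph{pairwise} if, for all $i\in\tau$ and $j\in\fa(\tau)\setminus(\{i\}\cup\bd(i))$, the conditional law $J^\tau_i(\cdot\cd x_{\tau\setminus i};x_{\pa(\tau)})$ has a version that does not depend on $x_j$. It is \emph{Gibbs} if, with respect to a product of $\sigma$-finite measures on $\X_\tau=\prod_{i\in\tau}\X_i$, it has a density $\prod_K\psi_K(x_K)$, where $\psi_K\geq0$ and $K$ ranges over the sets complete for $\tau$.
\end{definition}

\citet{TSS} start from the assignments and draw the graph so that the kernels are pairwise (their Algorithm 1 and Lemma 10). On finite spaces, a strictly positive pairwise kernel is Gibbs, by the Hammersley--Clifford theorem \citep[Theorem 3.9]{L96} applied with uniformly distributed parents. A regular linear Gaussian pairwise kernel is also Gibbs, as is seen from its quadratic form.

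\begin{remark}[Two conventions]\label{rem:conv}
Definition \ref{def:model} spells out two conventions that we take to be implicit in \citet{TSS}. Neither can be dropped, even for anterial graphs and compositional graphoids.

First, \eqref{eq:errors} concerns sets of errors, as in \citet{Zhao}, and not only pairs. Let $\epsilon_1,\epsilon_2,\eta$ be independent standard normal, with distribution function $\Phi$, and let $\epsilon_3=\Phi((\epsilon_1+\eta)/\sqrt2)+\Phi(\epsilon_2)$ modulo $1$. The three errors are pairwise independent. Put $X_1=\epsilon_1$, $X_2=\epsilon_2$, and $X_3=X_2+\sqrt2\,\Phi^{-1}\big((\epsilon_3-\Phi(X_2))\bmod 1\big)$. A pairwise reading gives the single edge $2\to3$. Yet $X_3=X_1+X_2+\eta$, so $P$ is a regular Gaussian law in which $X_1$ and $X_3$ are dependent.

Second, the same set $\pa(\tau)$ serves as the arguments of $f_\tau$ and as the parents in the graph. Let $\epsilon_1,\epsilon_2,\eta$ be independent signs with means $0,0,\frac12$, and let $\epsilon_3=\epsilon_2\eta$. Put $X_1=\epsilon_1$, $X_2=X_1\epsilon_2$, and $X_3=X_2\epsilon_3$. No kernel depends on its argument, so the kernels and errors alone give the single edge $2\leftrightarrow3$. Yet $P$ is faithful to the graph with the single edge $1-3$. \erk
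\end{remark}

\section{Markov Properties of Structural Equilibrium Models}\label{sec:markov}

Our main result reduces the Markov property to a condition on individual chain components.

\begin{theorem}[Markov property under arbitrary confounding]\label{thm:main}
Let $P$ be induced by a structural equilibrium model on a chain-connected chain mixed graph $\G$. Then $P$ is Markovian to $\G$ if and only if every anterial chain component $\tau$ satisfies
\begin{equation}\label{eq:comp}
A\ci\fa(\tau)\setminus(A\cup\bd(A))\cd\bd(A)\qquad\text{for all }A\subseteq\tau.
\end{equation}
An anterial chain component $\tau$ satisfies \eqref{eq:comp} in each of the following cases.
\begin{enumerate}
\item The kernel $J^\tau$ is Gibbs.
\item The kernel $J^\tau$ is pairwise, and the law of $X_{\fa(\tau)}$ has the intersection property.
\end{enumerate}
\end{theorem}

Case 2 contains Theorem 1 of \citet{TSS}. The graph need not be anterial, composition plays no role, and intersection is used only within a component and its parents. Case 1 makes no assumption on $P$, which need not even have a density. Nothing is required of a component that is confounded with its own anterior. For a singleton, \eqref{eq:comp} is vacuous, so we also recover the Markov property of structural causal models with dependent errors.

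\subsection{A local Markov property}

In this subsection, $\G$ is any chain mixed graph, chain-connected or not. Let $W$ be an anterior block. Two distinct nodes are \emph{linked in $W$} if they are the ends of a walk within $W$ whose inner nodes all lie in collider sections. A single edge is such a walk. For $A\subseteq W$, the \emph{blanket} $\mb_W(A)$ is the set of nodes of $W\setminus A$ that are linked in $W$ to some node of $A$.

\begin{definition}[Local Markov property]
The law $P$ is locally Markovian to $\G$ if, for every non-empty anterior block $W$ with last chain component $\tau$, and every $A\subseteq\tau$,
\begin{equation}\label{eq:local}
A\ci W\setminus(A\cup\mb_W(A))\cd\mb_W(A).
\end{equation}
\end{definition}

\begin{theorem}[Equivalence of the local and global properties]\label{thm:local}
Let $\G$ be a chain mixed graph and $P$ any law. Then $P$ is Markovian to $\G$ if and only if it is locally Markovian to $\G$. If $P$ has the intersection property, it is enough to require \eqref{eq:local} for singletons $A$.
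\end{theorem}

Without intersection, singletons do not suffice even for undirected graphs \citep[Section 3.2.1]{L96}.

\subsection{Completeness}

No conditional independence can be added to the conclusion of Theorem \ref{thm:main}.

\begin{theorem}[Existence of faithful models]\label{thm:complete}
On every chain-connected chain mixed graph $\G$, there is a structural equilibrium model with finite state spaces and strictly positive Gibbs kernels whose law is faithful to $\G$.
\end{theorem}

For chain graphs, this is due to \citet{SB}.

\section{Graphical Interventions and Counterfactuals}\label{sec:int}

Consider a model with Gibbs kernels. An \emph{intervention} $\alpha$ assigns fixed values to the nodes of a set $C_\alpha$. The empty intervention gives the observational variables. Following \citet{LR} and \citet{TSS}, the intervened nodes are held fixed while a Gibbs sampler updates the others. The new equilibrium law of $\tau$ is then $J^\tau$ conditioned on the assigned values.

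Call the line-connected components of $\tau\setminus C_\alpha$ the \emph{pieces} of $\tau$. Under the conditioned kernel the pieces are independent, and a piece $\rho$ has density proportional to
\begin{equation}\label{eq:piece}
\prod_{K\cap\rho\neq\emptyset}\psi_K(x_K),
\end{equation}
with the assigned values inserted for $x_{\tau\cap C_\alpha}$. We assume that \eqref{eq:piece} can be normalised, as it can for strictly positive finite kernels and regular Gaussian ones.

As in \citet[Section 4]{TSS}, all interventions share the original errors. A component disjoint from $C_\alpha$ is a single piece and keeps its assignment and error. Otherwise, each piece receives an assignment
\[
X^\alpha_\rho=f^\alpha_\rho(X^\alpha_{\pa(\rho)},\epsilon^\alpha_\rho)
\]
with kernel \eqref{eq:piece}. In line with Remark \ref{rem:conv}, its arguments are the parents of the piece. The errors $\epsilon^\alpha_\rho$ of the pieces of $\tau$ are mutually independent functions of $\epsilon_\tau$. Both $f^\alpha_\rho$ and $\epsilon^\alpha_\rho$ depend on $\alpha$ only through its restriction to $\tau$, and they are otherwise arbitrary. By induction along the components, $X_i^\alpha=X_i^\beta$ whenever $\alpha$ and $\beta$ have the same restriction to $\Ant(i)$.

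\begin{definition}[Counterfactual graph of several interventions]
Let $\mathcal I$ be a finite set of interventions. The graph $\phi(\G;\mathcal I)$ has nodes $i^\alpha$ for $\alpha\in\mathcal I$ and $i\notin C_\alpha$, where $i^\alpha$ and $i^\beta$ are identified if $\alpha$ and $\beta$ have the same restriction to $\Ant(i)$. Its edges are
\begin{enumerate}
\item $i^\alpha-j^\alpha$ if $i-j$, and $i^\alpha\to j^\alpha$ if $i\to j$;
\item $i^\alpha\leftrightarrow j^\beta$ if $i\leftrightarrow j$, or if $\tau(i)=\tau(j)$ and $\alpha,\beta$ have different restrictions to $\Ant(i)$.
\end{enumerate}
\end{definition}

The copying and merging of nodes follow the constructions of \citet{ASP} and \citet{SP}.

\begin{theorem}[Joint Markov property of several interventions]\label{thm:worlds}
In the setting above, the joint law of the variables $X_i^\alpha$, for $\alpha\in\mathcal I$ and $i\notin C_\alpha$, is Markovian to $\phi(\G;\mathcal I)$.
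\end{theorem}

For $\mathcal I=\{\alpha\}$ and $\mathcal I=\{\emptyset,\alpha\}$, we obtain the intervened and counterfactual graphs of \citet{TSS} with the constant nodes deleted. Restoring these nodes cannot affect the Markov property. Thus, for Gibbs kernels, the conclusions of their Theorems 2 and 3 hold without the anterial or compositional graphoid assumptions. The latter assumption is particularly restrictive here.

\begin{example}[Shared errors violate intersection]\label{ex:shared}
Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, and $X_3=X_2+\epsilon_3$, with independent standard normal errors. Let $\alpha$ set $X_1$ to $0$. Then $X_1=X_2-X_2^\alpha=X_3-X_3^\alpha$. Given either of the pairs $(X_2,X_2^\alpha)$ and $(X_3,X_3^\alpha)$, the variable $X_1$ is independent of the other pair. It is not independent of both pairs together, so intersection fails.
\end{example}

\section{Equality Constraints and a Local Converse}\label{sec:eq}

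A model can impose restrictions that are not conditional independencies. In this section, $\G$ is chain-connected, and each $\X_i$ is finite with at least two elements.

A chain component $\tau\subseteq S$ is \emph{terminal} in the block $S$ if it has no arrow into $S$. The \emph{reachable} blocks are those obtained from $V$ by repeatedly deleting a terminal component or passing to a district.

\begin{definition}[Nested Gibbs property]\label{def:nested}
The set $\N(\G)$ consists of the strictly positive mass functions $p$ on $\X_V$ for which there are strictly positive functions $q_S$, indexed by the reachable blocks, such that $q_V=p$ and the following hold.
\begin{enumerate}
\item $q_S$ is a function of $x_{\fa(S)}$.
\item $q_{S\setminus\tau}=\sum_{x_\tau}q_S$ whenever $\tau$ is terminal in $S$.
\item $q_S=\prod_Dq_D$, where $D$ ranges over the districts of $S$; in particular, $q_\emptyset=1$.
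\item $q_\tau$ is a Gibbs kernel for every reachable chain component $\tau$.
\end{enumerate}
\end{definition}

Items 1--3 transfer the nested Markov property \citep{TP,Evans,RERS} from nodes to chain components. Item 4 accounts for the equilibria.

The \emph{response function} of $\tau$ is the random map $r_\tau=f_\tau(\cdot,\epsilon_\tau)$ from $\X_{\pa(\tau)}$ to $\X_\tau$. A model has \emph{full support} if every tuple of such maps has positive probability. Let $\E(\G)$ be the set of laws induced by models on $\G$ with full support and Gibbs kernels.

\begin{theorem}[All equality constraints, and a local converse]\label{thm:nested}\leavevmode
\begin{enumerate}
\item Every strictly positive law induced by a model on $\G$ with Gibbs kernels lies in $\N(\G)$. Every member of $\N(\G)$ is Markovian to $\G$.
\item The set $\E(\G)$ is a non-empty, relatively open subset of $\N(\G)$.
\item Every polynomial in the probabilities $p(x)$ that vanishes on $\E(\G)$ vanishes on $\N(\G)$.
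\end{enumerate}
\end{theorem}

The set $\E(\G)$ contains every product $\prod_\tau J^\tau$ of strictly positive Gibbs kernels, since the values $r_\tau(z)$ can be drawn independently from $J^\tau(\cdot\cd z)$. Hence every member of $\N(\G)$ close enough to such an unconfounded law is induced by a model, however strong the other effects are.

For graphs without lines, Item 1 is known \citep{RERS,Zhao}, and the completeness of the nested constraints is the theorem of \citet{Evans}. His theorem concerns hidden variables. It does not cover the present models, whose arcs cannot in general be replaced by hidden parents \citep[Example 1]{TSS}.

\begin{example}[A constraint without a separation]
Let $\G$ have the edges $1\to2\to3-4$, $1\leftrightarrow3$, and $1\leftrightarrow4$. No two nodes can be separated. However, $\{3,4\}$ is reachable through the district $\{1,3,4\}$, and Theorem \ref{thm:nested} gives
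\[
\sum_{x_1}p(x_1)\,p(x_3,x_4\cd x_1,x_2)=\psi(x_2,x_3)\,\psi'(x_3,x_4)
\]
for some functions $\psi$ and $\psi'$. The absence of the arrow $2\to4$ can therefore be tested, although the equilibrium is confounded with one of its causes.
\end{example}

\section{Conclusion and Future Work}

The Markov property of a structural equilibrium model is decided inside its anterial chain components, and it is automatic for Gibbs kernels. Separation can thus be used with any pattern of confounding, for observational and counterfactual variables alike.

Two limitations remain. Theorem \ref{thm:nested} is restricted to finite state spaces. Its converse is also only local, and this is unavoidable: on $1\to2\leftrightarrow3\leftarrow4$, every model satisfies the Bell inequalities of \citet{CHSH}, while some members of $\N(\G)$ do not. We have not determined the graphs for which no such inequalities arise.

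\appendix
\section{Appendix and Proofs}

\subsection{Proof of Theorem \ref{thm:local}}

For an anterior block $W$, let $\G^a_W$ be the undirected graph on $W$ that joins the pairs linked in $W$. The following lemma adapts the moralisation and augmentation criteria of \citet{LDLL}, \citet{Fry}, and \citet{R03}.

\begin{lemma}\label{lem:aug}
Let $A,B,C$ be disjoint and $W=\Ant(A\cup B\cup C)$. Then $A\perp_\G B\cd C$ if and only if every path from $A$ to $B$ in $\G^a_W$ meets $C$.
\end{lemma}

\begin{proof}
Consider a walk from $A$ to $B$ that is connecting given $C$. A section that is neither a collider nor an end section is left by an arrow. Following the walk in that direction leads, through lines and forward arrows, to a collider section or an end section. These meet $A\cup B\cup C$, so the walk lies in $W$. Now list, in order, the nodes of its non-collider sections. They avoid $C$, and consecutive ones are equal or linked. This gives a path from $A$ to $B$ in $\G^a_W$ avoiding $C$.

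Conversely, take such a path and concatenate the walks that link its consecutive nodes. The result is a walk in $W$ from $A$ to $B$ whose non-collider sections avoid $C$. Among all walks with this property, choose one with the fewest collider sections avoiding $C$. Suppose that it has such a section $\sigma$. Take a node $v$ of $\sigma$ and a shortest semi-directed path $\pi$ from $v$ to $A\cup B\cup C$. Only the last node of $\pi$ lies in $A\cup B\cup C$.

If $\pi$ ends in $A$, replace the part of the walk before $v$ by the reverse of $\pi$. The sections of the new walk, up to and including the one at $v$, avoid $C$. Each is the first section or carries the tail of an arrow of $\pi$, so none is a collider. The case where $\pi$ ends in $B$ is symmetric.

If $\pi$ ends in $C$, insert $\pi$ followed by its reverse at $v$. When $\pi$ has no arrow, $\sigma$ grows into a collider section meeting $C$. Otherwise, the section at the turning point is a collider meeting $C$. All other new sections, including the two that replace $\sigma$, avoid $C$ and carry the tail of an arrow of $\pi$.

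Each case contradicts minimality. Hence the chosen walk is connecting given $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Lemma \ref{lem:aug}, each statement \eqref{eq:local} corresponds to a separation. So the global property implies the local one.

Assume the local property. We claim that, for every anterior block $W$ and every partition $(A,B,C)$ of $W$ with no link in $W$ between $A$ and $B$, we have $A\ci B\cd C$. Empty sets are allowed. The claim suffices: by Lemma \ref{lem:aug}, the two sides of any separation can be enlarged to such a partition, and decomposition then applies.

We argue by induction on the number of chain components of $W$, the case $W=\emptyset$ being trivial. Let $\tau$ be the last component, and let $W'=W\setminus\tau$, which is anterior. Write $A',B',C'$ for the intersections of $A,B,C$ with $W'$. Links in $W'$ are links in $W$, so by induction
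\begin{equation}\label{eq:ind}
A'\ci B'\cd C'.
\end{equation}

Any two nodes of $M=\mb_W(\tau)$ are linked in $W$. Indeed, take a walk linking each of them to $\tau$, and stop it at its first visit to $\tau$. Since $\tau$ is last, both walks enter $\tau$ through an arrowhead. Joining them by lines of $\tau$ gives a linking walk. Hence $M$ cannot meet both $A$ and $B$, and by symmetry we may assume that $M\subseteq A'\cup C'$.

By \eqref{eq:local} for the set $\tau$, and weak union, we have $\tau\ci B'\cd A'\cup C'$. Contraction with \eqref{eq:ind} gives $A'\cup\tau\ci B'\cd C'$. Weak union and decomposition then give $A\ci B'\cd C$. Next, $\mb_W(B\cap\tau)$ is disjoint from $A$. So \eqref{eq:local} for $B\cap\tau$, and weak union, give $A\ci B\cap\tau\cd B'\cup C$. A final contraction yields $A\ci B\cd C$, which proves the claim.

For the last assertion, let $A\subseteq\tau$ and $R=W\setminus(A\cup\mb_W(A))$. The singleton statements and weak union give $i\ci R\cd W\setminus(R\cup\{i\})$ for each $i\in A$. Repeated intersection gives $A\ci R\cd W\setminus(R\cup A)$, which is \eqref{eq:local}.
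\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first describe the links of a chain-connected graph, and then extract the independence supplied by the errors.

\begin{lemma}\label{lem:links}
Let $\G$ be chain-connected, and let $D$ be a district of an anterior block $W$.
\begin{enumerate}
\item If $D$ contains at least two chain components, any two nodes of $\fa(D)$ are linked in $W$.
\item If $D$ is a single chain component and is the last one of $W$, then $\mb_W(A)=\bd(A)$ for all $A\subseteq D$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, chain-connectedness implies that any two nodes of $D$, equal or not, are joined within $D$ by a non-trivial walk of arcs. All its inner nodes are colliders. This remains so when an arrow from a parent is attached at either end.

In the second case, a linking walk with inner nodes leaves each of its ends by an arc or an outgoing arrow. No node of $D$ has such an edge within $W$. So its only links are lines and incoming arrows.
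\end{proof}

\begin{lemma}\label{lem:district}
Consider a structural equilibrium model on $\G$. Let $W$ be an anterior block with last component $\tau$, and let $D$ be the district of $W$ containing $\tau$. Then
\[
\tau\ci W\setminus\fa(D)\cd\fa(D)\setminus\tau.
\]
\end{lemma}

\begin{proof}
Form a DAG on $W$ together with one further node $e_{D'}$ for each district $D'$ of $W$, carrying the variable $\epsilon_{D'}$. The parents of a node $i\in D'$ are $e_{D'}$ and the nodes of $\pa(\tau(i))$. Number the new nodes first. Their variables are mutually independent by \eqref{eq:errors}, and every other variable is a function of its parents. Hence the joint law is locally Markovian to this DAG, and it is Markovian by Theorem \ref{thm:local}.

In a DAG, two nodes are linked exactly when they are adjacent or have a common child. The nodes of $\tau$ have no children, and the children of $e_D$ are the nodes of $D$. So the blanket of $\tau\cup\{e_D\}$ in the whole DAG is contained in $\fa(D)\setminus\tau$. Lemma \ref{lem:aug} and decomposition give the result.
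\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $P$ is Markovian, and let $\tau$ be anterial. Then $\tau$ is both a district and the last component of $W=\Ant(\tau)$. Thus \eqref{eq:comp} follows from \eqref{eq:local}, Lemma \ref{lem:links}, and decomposition.

Conversely, assume \eqref{eq:comp} for all anterial components. By Theorem \ref{thm:local}, it suffices to verify \eqref{eq:local}. Let $W,\tau,D$ be as in Lemma \ref{lem:district}, and let $\emptyset\neq A\subseteq\tau$. That lemma and weak union give
\begin{equation}\label{eq:outside}
A\ci W\setminus\fa(D)\cd\fa(D)\setminus A.
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose that $D\neq\tau$. Then $\fa(D)\setminus A\subseteq\mb_W(A)$ by Lemma \ref{lem:links}. So \eqref{eq:local} follows from \eqref{eq:outside} by weak union.
\item Suppose that $D=\tau$. Then no arc joins $\tau$ to $W\supseteq\Ant(\tau)$, so $\tau$ is anterial. Contraction of \eqref{eq:comp} with \eqref{eq:outside} gives $A\ci W\setminus(A\cup\bd(A))\cd\bd(A)$. By Lemma \ref{lem:links}, this is \eqref{eq:local}.
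\end{enumerate}

It remains to check the two sufficient conditions. Let $\tau$ be anterial. The vector $X_{\pa(\tau)}$ is a function of $\epsilon_{\Ant(\tau)\setminus\tau}$, which is independent of $\epsilon_\tau$ by \eqref{eq:errors}. Hence $J^\tau$ is a conditional law of $X_\tau$ given $X_{\pa(\tau)}$. Fix $A\subseteq\tau$, and put $R=\fa(\tau)\setminus(A\cup\bd(A))$.

If $J^\tau$ is Gibbs, then almost surely the conditional density of $X_A$ given $X_{\fa(\tau)\setminus A}$ is the normalisation of $\prod_{K\cap A\neq\emptyset}\psi_K(x_K)$. Each of these sets $K$ lies in $A\cup\bd(A)$. So the density does not involve $x_R$, which proves \eqref{eq:comp}.

If $J^\tau$ is pairwise, then $i\ci j\cd\fa(\tau)\setminus\{i,j\}$ for all $i\in A$ and $j\in R$. Repeated intersection, first over $j$ and then over $i$, gives \eqref{eq:comp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}

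\begin{proof}[Proof of Theorem \ref{thm:complete}]
We use the product device of \citet{GP}. Run finitely many models of the required kind independently, and collect their variables node by node. The result is again of the required kind, and it is Markovian by Theorem \ref{thm:main}. A conditional dependence in any factor persists in the product. It therefore suffices to take a walk $v_0,\ldots,v_N$ that is connecting given $C$, with $v_0\neq v_N$, and to make $X_{v_0}$ and $X_{v_N}$ dependent given $X_C$.

Attach a sign $Y_t\in\{-1,1\}$ to each position $t$, and let $X_i=(Y_t:v_t=i)$. Nodes off the walk are constant. Attach an independent fair sign to each occurrence of an arc on the walk. Each arrowhead of the walk at a section supplies that section with an \emph{input}: the sign of the arc, or the sign $Y_t$ at the tail of the arrow.

Let $k(y,y')=(2+yy')/4$. This is an invertible stochastic matrix with powers $k^s(y,y')=(1+2^{-s}yy')/2$. List the signs of a section as $y_1,\ldots,y_\ell$. If it has exactly one input, start at the end receiving that input. Using fresh randomness, draw the signs with probability proportional to $g\prod_{s<\ell}k(y_s,y_{s+1})$, where
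\[
g=\begin{cases}
1&\text{if there is no input,}\\
k(u,y_1)&\text{if there is one input $u$,}\\
k(u,y_1)\,k(y_\ell,w)&\text{if arrows supply $u$ at $y_1$ and $w$ at $y_\ell$,}\\
k(uw,y_1)&\text{if there are two inputs $u,w$, at least one from an arc.}
\end{cases}
\]

Let $\epsilon_\tau$ consist of the fresh randomness and the arc signs used by the sections lying in $\tau$. Disjoint blocks with no arc between them use disjoint sets of independent variables, so \eqref{eq:errors} holds. Two sections in the same component share no arc sign, because arcs join different components. Hence $J^\tau$ is a product over sections. A section with an input from an arc has law $\frac12\prod_{s<\ell}k(y_s,y_{s+1})$ once the arc signs are averaged out. For every other section, the factors sit on lines and arrows of $\G$, and the normalising constant depends only on parents. So $J^\tau$ is a strictly positive Gibbs kernel.

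Let $F$ be the event that $Y_t=1$ whenever $v_t\in C$. It fixes a value of $X_C$, and it constrains exactly the collider sections. Consider the probability that a collider section complies with $F$, as a function of its inputs $(u,w)$. Let $y_s$ and $y_{s'}$ be its first and last constrained signs. In the third and fourth cases above, this probability is a positive constant times
\[
\frac{k^s(u,1)\,k^{\ell+1-s'}(1,w)}{k^{\ell+1}(u,w)}\qquad\text{and}\qquad k^s(uw,1),
\]
respectively. Both are invertible $2\times2$ matrices.

Now order the arc signs and the signs of the non-collider sections along the walk. The joint probability of their values and $F$ is a positive constant times a product with one factor for each consecutive pair. Each factor is either $k$ or the matrix of a collider section. Summing out the inner signs shows that the matrix $\Pr(Y_0=y,Y_N=y',F)$ is a positive multiple of a product of invertible matrices. It has rank two, so $Y_0$ and $Y_N$ are dependent given $F$.
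\end{proof}

\subsection{Proof of Theorem \ref{thm:worlds}}

\begin{proof}[Proof of Theorem \ref{thm:worlds}]
We show that the combined assignments form a structural equilibrium model on $\phi=\phi(\G;\mathcal I)$ with Gibbs kernels. Theorem \ref{thm:main} then applies.

The set $\Ant(i)$ is the same for all nodes $i$ of a chain component of $\G$. So the chain components of $\phi$ are the copies $\rho^\alpha$ of the pieces. Ordering them by the components of $\G$ shows that $\phi$ is a chain mixed graph, and it is chain-connected by construction. The parents of $\rho^\alpha$ are the nodes $j^\alpha$ with $j\in\pa(\rho)\setminus C_\alpha$. This set respects the identifications, since $\Ant(j)\subseteq\Ant(\rho)$. These parents carry exactly the arguments of $f^\alpha_\rho$ that are not fixed by $\alpha$.

A set $K$ in \eqref{eq:piece} lies in $\rho\cup\pa(\rho)\cup C_\alpha$, and the copy of $K\setminus C_\alpha$ is complete for $\rho^\alpha$. The normalising constant depends only on the parents. So the kernels are Gibbs.

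To verify \eqref{eq:errors}, let $S,T$ be disjoint blocks of $\phi$ with no arc between them. Let $S_0$, $T_0$, and $U_0$ be the unions of those components of $\G$ that have copies of pieces in $S$ but not $T$, in $T$ but not $S$, and in both. An arc of $\G$ joins all copies of its ends. Hence no arc joins $S_0$ to $T_0$, and no arc joins a component in $U_0$ to $S_0\cup T_0\cup U_0$. By \eqref{eq:errors} for $\G$, the variables $\epsilon_{S_0}$, $\epsilon_{T_0}$, and $\epsilon_\tau$ for $\tau\subseteq U_0$ are mutually independent.

Fix $\tau\subseteq U_0$. Copies of its pieces under different restrictions to $\Ant(\tau)$ are joined by arcs. Since both $S$ and $T$ contain a copy, all copies in $S\cup T$ belong to the same restriction. They are therefore distinct pieces under one intervention, and their errors are mutually independent functions of $\epsilon_\tau$. It follows that the errors of $S$ are independent of those of $T$.
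\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}

We expand both the members of $\N(\G)$ and the laws of the response functions over districts, and then match the two expansions. Related parametrisations are those of \citet{DR} for bidirected graphs and \citet{ER} for nested models.

Call a block \emph{connected} if it is a single district. Let $\mathsf A_\tau$ denote the uniform average over $x_\tau$. For a connected block $B$, let $M_B$ be the space of functions $g$ of $x_{\fa(B)}$ such that $\mathsf A_\tau g=0$ for every $\tau$ terminal in $B$. Given $m_B\in M_B$ for all connected $B$, define for blocks $R$ and $S$
\[
m_R=\prod_{B\text{ district of }R}m_B,\qquad Z_S=\sum_{R\subseteq S}m_R,
\]
where the sum is over blocks and $m_\emptyset=1$. We have
\begin{equation}\label{eq:Z}
Z_S=\prod_{D\text{ district of }S}Z_D,\qquad\text{and}\qquad \mathsf A_\tau m_R=0\ \text{ if $\tau$ is terminal in $R$}.
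\end{equation}
The first identity holds because a block in $S$ is a free choice of a block in each district. The second holds because only the factor of the district containing $\tau$ involves $x_\tau$.

\begin{lemma}\label{lem:coord}
Fix $m_B\in M_B$ for all connected blocks $B$ that are not reachable. For each $p\in\N(\G)$, there is exactly one choice of the remaining $m_B\in M_B$ such that $Z_S=|\X_S|\,q_S$ for all reachable $S$. This choice depends continuously on $p$.
\end{lemma}

\begin{proof}
First, each $q_S$ is determined by $p$ and is continuous in it. Deleting a terminal component preserves this, by Item 2 of Definition \ref{def:nested}. For passing to a district, we use the formula of \citet{TP}. Write $S_k=S\cap(\tau_1\cup\cdots\cup\tau_k)$, and define $D_k$ likewise for each district $D$ of $S$. These blocks are reachable, and Item 3 gives $q_{S_k}=\prod_Dq_{D_k}$. Hence $q_D=\prod_{k:\tau_k\subseteq D}q_{S_k}/q_{S_{k-1}}$.

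We now argue by induction on the size of a reachable block. If it is not connected, the required identity follows from those for its districts, by \eqref{eq:Z}. For a connected block $B$, the identity forces
\[
m_B=|\X_B|\,q_B-\sum_{R\subsetneq B}m_R.
\]
This is a function of $x_{\fa(B)}$, and it is continuous in $p$. Let $\tau$ be terminal in $B$. By \eqref{eq:Z}, the terms $m_R$ with $\tau\subseteq R\subsetneq B$ vanish under $\mathsf A_\tau$. The other terms $m_R$ do not involve $x_\tau$. Thus $\mathsf A_\tau m_B=|\X_{B\setminus\tau}|\,q_{B\setminus\tau}-Z_{B\setminus\tau}=0$ by induction, so $m_B\in M_B$.
\end{proof}

Give the tuples $r=(r_\tau)$ of response functions the uniform reference law, with expectation $\mathbb E$. Under it, all values $r_\tau(z)$ are independent and uniform. For a block $R$, let $H_R$ be the space of functions of $(r_\tau)_{\tau\subseteq R}$ whose average over each single $r_\tau$, $\tau\subseteq R$, is zero. Define the event
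\[
F_S(x)=\{r_\tau(x_{\pa(\tau)})=x_\tau\text{ for all }\tau\subseteq S\}.
\]
In any model, $F_V(x)=\{X_V=x\}$ and $\Pr(F_\tau(x))=J^\tau(x_\tau\cd x_{\pa(\tau)})$. For connected $B$ and $h\in H_B$, put $(L_Bh)(x)=\mathbb E[h\cd F_B(x)]$. The next lemma plays the role of Lemma 3.7 in the arXiv version of \citet{Evans}.

\begin{lemma}\label{lem:onto}
The linear map $L_B$ sends $H_B$ onto $M_B$.
\end{lemma}

\begin{proof}
First let $B=\tau$. Then $\mathsf A_\tau L_\tau h=\mathbb Eh=0$. Conversely, write $g\in M_\tau$ as $g(x_\tau,x_{\pa(\tau)})$, and put $h(r_\tau)=\sum_zg(r_\tau(z),z)$. The summands are independent with mean zero, so $h\in H_\tau$ and $L_\tau h=g$.

In general, $H_B$ is spanned by the products $\prod_{\tau\subseteq B}h_\tau$ with $h_\tau\in H_\tau$, and $L_B\prod h_\tau=\prod L_\tau h_\tau$. So the image of $L_B$ is spanned by the products $\prod_{\tau\subseteq B}g_\tau$ with $g_\tau\in M_\tau$. These lie in $M_B$, since a terminal component appears only in its own factor.

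To see that they span $M_B$, let $\Pi=\bigcup_{\tau\subseteq B}\pa(\tau)$. A component $\tau\subseteq B$ is terminal exactly when $\tau\cap\Pi=\emptyset$. Hence $M_B$ is spanned by the functions
\begin{equation}\label{eq:slice}
\mathbf 1\{x_\Pi=\xi\}\prod_{\tau\subseteq B}u_\tau(x_{\tau\setminus\Pi}),
\end{equation}
where $\xi\in\X_\Pi$, the function $u_\tau$ has average zero if $\tau$ is terminal, and $u_\tau$ is arbitrary otherwise. For terminal $\tau$, put $\tilde u_\tau=u_\tau$. For other $\tau$, the set $\{x_{\tau\cap\Pi}=\xi_{\tau\cap\Pi}\}$ is a proper subset of $\X_\tau$. So there is a function $\tilde u_\tau$ of $x_\tau$ that has average zero and equals $u_\tau$ on this subset. Then $g_\tau=\mathbf 1\{x_{\pa(\tau)}=\xi_{\pa(\tau)}\}\,\tilde u_\tau$ lies in $M_\tau$, and $\prod_\tau g_\tau$ equals \eqref{eq:slice}.
\end{proof}

\begin{lemma}\label{lem:resp}
A non-negative function $\mu$ is the density, relative to the reference law, of response functions satisfying \eqref{eq:errors} if and only if
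\begin{equation}\label{eq:mu}
\mu=\sum_{R\text{ block}}\ \prod_{B\text{ district of }R}h_B\qquad\text{for some }h_B\in H_B.
\end{equation}
In that case, $|\X_S|\Pr(F_S(x))=Z_S(x)$ for all blocks $S$, with $m_B=L_Bh_B$.
\end{lemma}

\begin{proof}
Every function with mean one has a unique analysis-of-variance decomposition $\mu=\sum_Rh_R$, with $h_R\in H_R$ and $h_\emptyset=1$, and every such sum has mean one. The marginal density on a block $S$ is $\mu_S=\sum_{R\subseteq S}h_R$. Condition \eqref{eq:errors} is equivalent to $\mu_S=\prod_D\mu_D$ for every block $S$, the product being over its districts. Comparing the components in $H_S$ gives $h_S=\prod_Dh_D$, which is \eqref{eq:mu}. Conversely, \eqref{eq:mu} gives this factorisation of $\mu_S$, as in \eqref{eq:Z}.

The event $F_S(x)$ has reference probability $1/|\X_S|$, and under the reference law the $r_\tau$ remain independent given this event. Hence $|\X_S|\Pr(F_S(x))=\mathbb E[\mu_S\cd F_S(x)]=Z_S(x)$.
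\end{proof}

Any such law of $r$ defines a model on $\G$, with $\epsilon_\tau=r_\tau$ and $f_\tau(z,r_\tau)=r_\tau(z)$. By Lemma \ref{lem:onto}, we may fix linear right inverses $L_B^+\colon M_B\to H_B$.

\begin{proof}[Proof of Theorem \ref{thm:nested}]
\emph{Item 1.} Given a model with strictly positive mass function $p$, put $q_S(x)=\Pr(F_S(x))\geq p(x)>0$. Items 1 and 2 of Definition \ref{def:nested} are immediate, Item 3 follows from \eqref{eq:errors}, and Item 4 holds because $q_\tau=J^\tau$.

Now let $p\in\N(\G)$. An anterior block $W$ is obtained from $V$ by deleting terminal components. So the marginal of $p$ on $W$ is $q_W=\prod_Dq_D$. If $D$ has several components, then $\fa(D)$ is a complete set of $\G^a_W$ by Lemma \ref{lem:links}. If $D=\tau$, then $q_\tau$ factorises over the sets complete for $\tau$. These are complete in $\G^a_W$, since any two parents of $\tau$ are linked through $\tau$. A law that factorises over the complete sets of an undirected graph is Markovian to that graph \citep[Proposition 3.8]{L96}. Lemma \ref{lem:aug} now shows that $p$ is Markovian to $\G$.

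\emph{Item 2.} The reference law shows that $\E(\G)$ is non-empty. Full support gives a strictly positive law, so $\E(\G)\subseteq\N(\G)$ by Item 1. Let $p^0\in\E(\G)$ arise from a strictly positive density \eqref{eq:mu} with terms $h^0_B$, and put $m^0_B=L_Bh^0_B$.

For $p\in\N(\G)$, apply Lemma \ref{lem:coord} with $m_B=m^0_B$ on the connected blocks that are not reachable. By Lemma \ref{lem:resp} and uniqueness, $p=p^0$ gives $m=m^0$. By continuity, the functions
\[
h_B=h^0_B+L_B^+(m_B-m^0_B)
\]
make \eqref{eq:mu} strictly positive for all $p$ close enough to $p^0$. By Lemma \ref{lem:resp}, they define a model with full support and law $Z_V/|\X_V|=p$. Its kernel at $\tau$ is $(1+m_\tau)/|\X_\tau|$. This equals $q_\tau$ if $\tau$ is reachable, and the original kernel otherwise. In both cases it is Gibbs, so $p\in\E(\G)$.

\emph{Item 3.} Let $\theta$ collect an element $m_B\in M_B$ for each reachable connected block $B$ with several components, and a real function $\theta_{\tau,K}(x_K)$ for each reachable component $\tau$ and each set $K$ complete for $\tau$. Thus $\theta$ ranges over a Euclidean space. For reachable $\tau$, put $m_\tau=|\X_\tau|J^\tau_\theta-1$, where $J^\tau_\theta$ is the kernel proportional to $\exp\sum_K\theta_{\tau,K}(x_K)$. Put $m_B=0$ on the connected blocks that are not reachable. Then $p_\theta=Z_V/|\X_V|$ is real analytic in $\theta$, although it may have negative entries. By Lemma \ref{lem:coord} and Item 4 of Definition \ref{def:nested}, every member of $\N(\G)$ equals some $p_\theta$.

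At $\theta=0$, all $m_B$ vanish. So for $\theta$ near $0$, the functions $h_B=L_B^+m_B$ make \eqref{eq:mu} strictly positive. The resulting kernels are $J^\tau_\theta$ or uniform, and hence $p_\theta\in\E(\G)$. If a polynomial $Q$ vanishes on $\E(\G)$, then the analytic function $\theta\mapsto Q(p_\theta)$ vanishes near $0$, and therefore everywhere. Thus $Q$ vanishes on $\N(\G)$.
\end{proof}

\end{document}
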